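# Lower Bounds for Simulating Defeasible Logics Between Individual and Team Defeat

Claude

*Autonomous unpublished manuscript*

## Abstract

Defeasible logics with and without team defeat are known to simulate each other, with respect to addition of facts, at quadratic cost. We ask how far this extends to defeat policies that lie between the two, are monotone in the rules and priorities, and ignore duplicated rules. We show that individual and team defeat are the only such policies that the four standard logics can simulate in size $O(n^{2-\varepsilon})$. For teams of at most $k$ rules the optimal exponent is exactly $k$. If each opposing rule must be overruled by a fixed rational fraction $0<\theta<1$ of a weighted team, then inference takes polynomial time and simulations exist, but they require size $2^{n^{\Omega(1)}}$. The lower bounds are for the worst case, and use no complexity-theoretic assumption.

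## 1 Introduction

When the rules of a theory support both $q$ and $\neg q$, a defeasible logic uses priorities between rules to decide whether either side prevails. Two policies are standard. Under *individual defeat*, one rule must overrule all of its opponents. Under *team defeat*, different opponents may be overruled by different rules. Each policy can be combined with either the blocking or the propagation of ambiguity. This gives the logics $\mathbf{DL}(\partial^*)$, $\mathbf{DL}(\delta^*)$, $\mathbf{DL}(\partial)$ and $\mathbf{DL}(\delta)$ (Antoniou et al. 2000; Billington et al. 2010), which we call the *standard* logics.

Maher (2012) compared these logics by polynomial simulations that remain correct when facts are added. He gave quadratic simulations of team defeat by individual defeat, and conversely. Later he showed that all four logics are equally expressive in this sense (Maher 2013).

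There is much room between the two policies. We might allow two rules to cooperate, but not three. We might accept a team only if each opponent is overruled by at least half of its members. Since the strictest and the most permissive policy are interchangeable, one might expect the policies between them to be no harder to simulate.

We show that every one of them is harder. We consider all intermediate policies that are monotone in the rules and priorities and ignore duplicated rules. Each has a *rank*, which is 1 only for individual and team defeat. The main result is that simulating a policy of rank at least $k$ in a standard logic, with respect to addition of facts, requires size $n^{k-\varepsilon}$ in the worst case. Thus the exponent 2 of Maher's simulations, which can be lowered for the two standard policies, cannot be lowered for any other. The bound is tight for teams of at most $k$ rules.

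A second result gives logics with polynomial-time inference that the standard logics can simulate, but only in size $2^{n^{\Omega(1)}}$. These are strictly more expressive than the standard logics under Maher's definition.

The simulating theory may use any number of new symbols and need not be efficiently computable. The hard theories have a single contested atom, and contain rules $x\to x$, which leave $x$ undecided until it is added as a fact. For ambiguity propagating logics and addition of rules, these loops are unnecessary.

The next two sections define the logics and relate simulations to circuits. We then give the upper bounds, the general lower bound and the exponential lower bound. A section on addition of rules is followed by a discussion of the results and of related work.

## 2 Defeasible Logic

A theory $D=(F,R,>)$ has a finite set $F$ of propositional literals (facts), a finite set $R$ of labelled rules, and an acyclic superiority relation $>$ on $R$. A rule $r$ has a set $A(r)$ of literals as its body and a literal as its head. It is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$).

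We write ${\sim}q$ for the complement of $q$. The set of rules with head $q$ is $R[q]$. Its strict members form $R_s[q]$, and its strict and defeasible members form $R_{sd}[q]$. The language $\Sigma(D)$ consists of the literals of $D$ and their complements. The size $|D|$ is the number of symbols in $D$, including the listed pairs of $>$.

A *conflict* $G=(X,Y,\succ)$ has a finite set $X$ of proponents, a finite set $Y$ of opponents, and a relation ${\succ}\subseteq X\times Y$, read "beats". A *team* is a nonempty set of proponents such that each opponent is beaten by one of them. A *barrier* is a set of opponents such that no single proponent beats them all. We write $G\le G'$ if there are maps $f:X\to X'$ and $g:Y'\to Y$ such that
$$r\succ g(s')\ \text{ implies }\ f(r)\succ' s' \qquad (r\in X,\ s'\in Y').$$

**Definition 1.** A *policy* classifies each conflict as won or lost, subject to two conditions.

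- **(P1)** A conflict with a one-member team is won, and every won conflict has a team.
- **(P2)** If $G$ is won and $G\le G'$, then $G'$ is won.

Condition (P2) says that a win survives adding proponents, removing opponents, enlarging $\succ$, and renaming, duplicating or merging copies of rules. The following are policies.

- $\mathrm{team}_k$: there is a team with at most $k$ members. Individual defeat is $\mathrm{team}_1$, and team defeat is $\mathrm{team}_\infty$.
- $\mathrm{bar}_k$: there is no barrier with at most $k$ members. Team defeat is $\mathrm{bar}_1$, and individual defeat is $\mathrm{bar}_\infty$.
- $\mathrm{quota}_\theta$, for $0<\theta\le1$: there is a probability distribution on $X$ under which each opponent is beaten with probability at least $\theta$.

To check (P2), carry a team or a distribution forward along $f$, or a barrier back along $g$.

**Example 2.** Take proponents $r_1,r_2,r_3$ and opponents $s_1,s_2,s_3$. If $r_i\succ s_j$ exactly when $i\ne j$, the conflict is lost under individual defeat but won under $\mathrm{team}_2$ and $\mathrm{quota}_{1/2}$. If $r_i\succ s_j$ exactly when $i=j$, it is lost under these three policies but won under team defeat.

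We present inference in three-valued form. For a tag $\tau$, the value $\tau q$ is $1$ if $+\tau q$ is concluded, $0$ if $-\tau q$ is concluded, and $u$ otherwise. With $0<u<1$, the operations $\wedge$ and $\vee$ are minimum and maximum, and $\mathrm{not}$ exchanges $0$ and $1$ and fixes $u$. For a rule $r$, put $\tau(r)=\bigwedge_{a\in A(r)}\tau a$.

Let $(d,e)$ be $(\partial,\partial)$ for ambiguity blocking and $(\delta,\sigma)$ for ambiguity propagation. For a policy $\pi$, the logic $\mathbf{DL}(d,\pi)$ has the equations
$$
\begin{aligned}
\Delta q&=[q\in F]\vee\bigvee_{r\in R_s[q]}\Delta(r),\\
dq&=\Delta q\vee\big((\mathrm{not}\ \Delta{\sim}q)\wedge W_q\big),\\
\sigma q&=\Delta q\vee\bigvee_{r\in R_{sd}[q]}\Big(\sigma(r)\wedge\bigwedge_{s\in R[{\sim}q],\ s>r}\mathrm{not}\ \delta(s)\Big).
\end{aligned}
$$
The last equation is used only when $d=\delta$. The value $W_q$ refers to the conflict with proponents $R_{sd}[q]$ and opponents $R[{\sim}q]$, where $r$ beats $s$ if $r>s$:

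- $W_q=1$ if the proponents with $d(r)=1$ win against the opponents with $e(s)\neq0$;
- $W_q=0$ if the proponents with $d(r)\ne0$ lose against the opponents with $e(s)=1$;
- $W_q=u$ otherwise.

We start with all values $u$ and evaluate the equations repeatedly. By (P2), the first two cases are exclusive, and a value $0$ or $1$ never changes. The limit, which we call the *solution*, gives the conclusions. For individual and team defeat, the conditions for the values $1$ and $0$ are exactly the inference rules of the standard logics, as listed in (Maher 2012).

**Lemma 3.** *In the solution, $W_q=1$ implies $W_{{\sim}q}=0$.*

*Proof.* First observe:

$(*)$ If $X\subseteq R_{sd}[q]$ wins against $Y\subseteq R[{\sim}q]$, then some $r\in X$ has no superior in $Y$.

Indeed, $X\cup Y$ has a $>$-maximal element, and by (P1) it is not in $Y$.

Next we show that $dq\le eq$ for all $q$. Only $d=\delta$ needs proof. We show that $\delta q=1$ implies $\sigma q=1$, and that $\sigma q=0$ implies $\delta q=0$, by simultaneous induction on the stage at which the premise is obtained.

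Suppose $\delta q=1$ is obtained and $\Delta q\ne1$. By $(*)$, at the previous stage some proponent $r$ has $\delta(r)=1$ and all its superior opponents have $\sigma(s)=0$. By induction, in the solution $\sigma(r)=1$ and these opponents have $\delta(s)=0$. So $\sigma q=1$.

Suppose $\sigma q=0$ is obtained. Then $\Delta q=0$. By induction, in the solution every proponent has $\delta(r)=0$ or has a superior opponent with $\sigma(s)=1$. By $(*)$, $W_q=0$, and so $\delta q=0$.

Finally, suppose $W_q=1$ and $W_{{\sim}q}\neq0$, witnessed by $X$ winning against $Y$ and $X'$ winning against $Y'$. Since $d\le e$, we have $X\subseteq Y'$ and $X'\subseteq Y$. The rule given by $(*)$ then lies in $Y'$ and is beaten by no member of $X'$, contrary to (P1). ∎

Every won conflict has a team. Every lost conflict has a barrier, namely $Y$. The sizes of these two kinds of witness govern our lower bound.

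**Definition 4.** Let $t(\pi)$ be the supremum, over won conflicts, of the size of a smallest team. Let $b(\pi)$ be the supremum, over lost conflicts, of the size of a smallest barrier. The *rank* of $\pi$ is $\min(t(\pi),b(\pi))$.

**Lemma 5.** *At least one of $t(\pi)$ and $b(\pi)$ is infinite. Every policy other than individual and team defeat has rank at least 2. The policy $\mathrm{team}_k$ has rank $k$ for finite $k$.*

*Proof.* For $j\ge2$, take $j^2$ opponents and, for each set of $j$ of them, a proponent that beats exactly that set. All teams and barriers have at least $j$ members. Either infinitely many of these conflicts are won or infinitely many are lost, which proves the first claim.

If $t(\pi)=1$, then $\pi$ is individual defeat. A conflict that has a barrier with at most one member has no team, so if $b(\pi)\le1$ then $\pi$ is team defeat.

Finally, $t(\mathrm{team}_k)=k$, as witnessed by $k$ proponents and $k$ opponents with $r_i\succ s_j$ iff $i=j$. Hence $b(\mathrm{team}_k)$ is infinite. ∎

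## 3 Simulating Defeasible Logics

We use Maher's notion of simulation. The sum $D+A$ of two theories is their componentwise union.

**Definition 6** (Maher 2012)**.** A theory $D'$ in a logic $L'$ *simulates* $D$ in $L$ with respect to a class of additions if the following holds for each $A$ in the class with $\Sigma(A)\cap\Sigma(D')\subseteq\Sigma(D)$. The theories $D+A$ and $D'+A$ have the same conclusions $\pm\Delta q$ and $\pm dq$ for $q\in\Sigma(D)$, up to the name of the defeasible tag.

Additions are sets of facts unless we say otherwise. The logic $L'$ is *at least as expressive* as $L$ if simulating theories can be computed in polynomial time.

A *conflict circuit* for $q$ is an acyclic circuit of constants and binary $\wedge$ and $\vee$ gates. It has an input "$r$ is present" for each proponent of $q$ and an input "$s$ is absent" for each opponent. It decides whether the present proponents win against the present opponents. Such a circuit exists by (P2).

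On the three-valued inputs $d(r)$ and $\mathrm{not}\ e(s)$, a conflict circuit evaluates to $W_q$. This is because rounding $u$ down to $0$, or up to $1$, commutes with $\wedge$ and $\vee$. Hence, given conflict circuits of total size $C$, we can write the equations of $D$ as a *network* of $O(|D|+C)$ nodes. Each node is a constant, a $\mathrm{not}$ gate, or a binary $\wedge$ or $\vee$ gate, and cycles are allowed. Naming subexpressions in this way does not change the solution.

**Lemma 7.** *A theory of size $n$ has conflict circuits of total size $O(n)$ for team defeat, and $O(n^k+n\log n)$ for $\mathrm{team}_k$ with $k$ fixed. They can be computed in polynomial time.*

*Proof.* For team defeat, the circuit states that some proponent is present and that each opponent is absent or has a present superior.

For $\mathrm{team}_k$, consider one conflict, and let $m=|X|+|Y|+|{\succ}|$. Order the opponents. With $O(m\log m)$ gates, compute the conjunction of the "absent" inputs over every interval whose length is a power of two. Every interval is a union of two of these.

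For each nonempty $X'\subseteq X$ with $|X'|\le k$, test that its members are present and that the opponents it does not beat are absent. These opponents form at most $1+\sum_{r\in X'}\deg r$ intervals, where $\deg r$ counts the opponents that $r$ beats. There are $O(m^k)$ sets $X'$, and each $r$ lies in $O(m^{k-1})$ of them. So the tests and their disjunction take $O(m^k)$ gates. The values of $m$ for the different literals sum to $O(n)$. ∎

A *positive system* over a set $U$ is a Boolean circuit in which cycles are allowed, whose nodes are inputs $x\in U$, constants, and binary $\wedge$ and $\vee$ gates. Given $S\subseteq U$, the inputs in $S$ are true and the gates are evaluated by least fixed point. The system *accepts* $S$ if a designated output node is true.

A simulating theory is free to use non-monotonic rules. The next lemma shows that they do not help it to detect the absence of an undecided fact.

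**Lemma 8.** *Let $D$, in any logic $\mathbf{DL}(d,\pi)$, contain $x\to x$ for each atom $x$ in a nonempty set $U$. Let $\alpha$ be $+dq$ or $-dq$, with $q\in\Sigma(D)$. If $D'$ simulates $D$ in a standard logic, then some positive system with $O(|D'|\log|D'|)$ nodes accepts exactly the sets $S\subseteq U$ with $D+S\vdash\alpha$.*

*Proof.* Because of $x\to x$, the conclusion $-\Delta x$ is never derived from $D+S$. Hence it is never derived from $D'+S$. In particular, every $x\in U$ occurs in $D'$.

Form the network of $D'+S$, including the equations for $q$ and ${\sim}q$. By Lemma 7 it has $O(|D'|\log|D'|)$ nodes. It depends on $S$ only through the constants $c_x$ stating that $x$ is a fact.

Replace each node $v$ by Boolean nodes $v^+$ and $v^-$, meaning $v=1$ and $v=0$. For $v=v_1\wedge v_2$, put $v^+=v_1^+\wedge v_2^+$ and $v^-=v_1^-\vee v_2^-$. Treat $\vee$ dually, and let $\mathrm{not}$ exchange the two nodes. The least fixed point of this doubled network describes the solution.

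Each $c_x^+$ is the input $x$, or is true if $x$ is a fact of $D'$. The only negative dependence on $S$ is in the nodes $c_x^-$. But $c_x^-$ is used only as a conjunct of $(\Delta x)^-$, which never becomes true. So we may replace $c_x^-$ by false without changing any other node. The output is the node that represents $\alpha$. ∎

## 4 The Standard Logics Simulate Every Policy

Let $D$ be a theory in $\mathbf{DL}(d,\pi)$, with conflict circuits of total size $C$. Take the part of its network that computes the remaining values from the values $\Delta q$. We use a new atom for each node, writing $strict(q)$ for the input $\Delta q$ and $w_q$ for the node $W_q$. The theory $T(D)$ consists of the following.

1. The facts and strict rules of $D$, without their priorities.
2. For each $q\in\Sigma(D)$, the rule $q\to strict(q)$ and a superior defeater $\leadsto\neg strict(q)$. This device is adapted from (Maher 2012).
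3. Rules for each gate $v$:
   - for $v=v_1\wedge v_2$, the rule $v_1,v_2\Rightarrow v$;
   - for $v=v_1\vee v_2$, the rules $v_1\Rightarrow v$ and $v_2\Rightarrow v$;
   - for $v=\mathrm{not}\ v_1$, the rule $\Rightarrow v$ and a superior defeater $v_1\leadsto\neg v$;
   - for the constant $1$, the rule $\Rightarrow v$, and for the constant $0$, no rule.
4. For each $q\in\Sigma(D)$, the defeater $\leadsto q$ and the rule $top_q: w_q\Rightarrow q$. The rule $top_q$ is superior to $\leadsto{\sim}q$ and to all strict rules for ${\sim}q$.

**Theorem 9.** *$T(D)$ has size $O(|D|+C)$ and simulates $D$, with respect to addition of facts, in every logic $\mathbf{DL}(d',\pi')$.*

*Proof.* Fix an addition. By point 1, the values $\Delta q$ for $q\in\Sigma(D)$ are the same in both theories. The defeater in point 2 always applies and is superior to the only rule for $strict(q)$. So $strict(q)$ has the value $\Delta q$ under every tag.

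The gate atoms and their complements have $\Delta$-value $0$, and (P1) determines the outcome of their conflicts. If $d'=\partial$, their equations are those of the network. If $d'=\delta$, we obtain one copy of the network for $\delta$ and one for $\sigma$, in which each $\mathrm{not}$ gate reads from the other copy. The copies have equal inputs, so they agree at every stage of their evaluation. In both cases $w_q$ has, under each defeasible or support tag, the value $W_q$ of the original theory.

Now consider the conflict for $q\in\Sigma(D)$ in $T(D)$. The opponent $\leadsto{\sim}q$ is always present, and only $top_q$ beats it. Nothing beats $top_{{\sim}q}$, and $top_q$ beats all other opponents. By (P1), the conflict is won exactly when $top_q$ is present and $top_{{\sim}q}$ is absent. Its value is therefore $W_q\wedge\mathrm{not}\ W_{{\sim}q}$, which equals $W_q$ by Lemma 3. Hence $d'q=dq$. ∎

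Using Lemma 7, or disjunctive normal form for an arbitrary policy, we obtain the following.

**Corollary 10.** *Every theory of size $n$ in $\mathbf{DL}(d,\pi)$ has a simulation of size $2^{O(n)}$ in every $\mathbf{DL}(d',\pi')$. Size $O(n\log n)$ suffices if $\pi$ is individual or team defeat, and $O(n^k)$ suffices if $\pi=\mathrm{team}_k$ with $k\ge2$ fixed. In these cases the simulation can be computed in polynomial time.*

## 5 Intermediate Policies Have No Subquadratic Simulation

We now state the main result.

**Theorem 11.** *Let $k\ge2$ be an integer, $\pi$ a policy of rank at least $k$, $d\in\{\partial,\delta\}$ and $\eta>0$. There are arbitrarily large theories $D$ in $\mathbf{DL}(d,\pi)$ such that every theory that simulates $D$ in a standard logic, with respect to addition of facts, has size at least $|D|^{k-\eta}$.*

The difficulty is that we know little about $\pi$. Its rank gives us certain won and lost conflicts, but no bound on their size, and the outcomes of other conflicts are largely unknown. We therefore need a lower bound that uses only two very different kinds of input.

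Let $B_1,\dots,B_n$ be subsets of $U$, called *blocks*, and let $a,k,j,c$ be positive integers. A set $S\subseteq U$ is *scattered* if $|S|=c$ and $|S\cap B_i|\le j$ for all $i$. The *consensus set* of a sequence $i_1,\dots,i_a\in\{1,\dots,n\}$ is
$$Z=\{x\in U : x\notin B_{i_h}\text{ for fewer than $k$ values of } h\}.$$

**Lemma 12.** *For all $a\ge k\ge2$ and $0<\varepsilon<1$ there is $j$ such that the following holds for every $c$ and all sufficiently large $n$. There are $n$ blocks in a set $U$ of size $\lceil n^\varepsilon\rceil$ for which every positive system that accepts all scattered sets and rejects all consensus sets has at least $n^{k-\varepsilon}$ nodes.*

It is essential that $j$ does not depend on $c$. We first derive the theorem from the lemma.

*Proof of Theorem 11.* Choose $0<\varepsilon<1$ with $(k-\varepsilon)/(1+\varepsilon)>k-\eta$. The theory $D$ will contain $x\to x$ for each $x\in U$, together with defeasible rules for $q$ and $\neg q$, where $q$ is a further atom. In $D+S$, the atom $x$ has value $1$ under every tag if $x\in S$, and value $u$ otherwise. Also $dq=W_q$. By Lemma 5 there are two cases.

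*Case 1: $b(\pi)=\infty$.* Take a won conflict $G$ whose teams all have at least $k$ members, and name its proponents $1,\dots,a$. Let $j$ be given by Lemma 12. Take a lost conflict $H$ whose barriers all have more than $j$ members, and let $c$ be its number of opponents. Take the blocks from the lemma, and put in $D$
$$r_i:\ \Rightarrow q\quad(1\le i\le n),\qquad s_x:\ x\Rightarrow\neg q\quad(x\in U),\qquad r_i>s_x\ \text{ iff }\ x\in B_i .$$
Let $G_S$ be the conflict between all the $r_i$ and the $s_x$ with $x\in S$. Then $D+S\vdash-dq$ iff $G_S$ is lost.

Let $S$ be scattered, and let $g$ be a bijection from the opponents of $H$ to those of $G_S$. For each $i$, the set $\{s: r_i>g(s)\}$ has at most $j$ members, so it is not a barrier of $H$. Let $f(r_i)$ be a proponent of $H$ that beats all its members. This shows $G_S\le H$, so $G_S$ is lost.

Let $Z$ be the consensus set of $i_1,\dots,i_a$, and put $f(h)=r_{i_h}$. For $x\in Z$, the set $\{h:x\notin B_{i_h}\}$ has fewer than $k$ members. So some opponent $g(s_x)$ of $G$ is beaten by none of them. (If the set is empty, any opponent will do, and $G$ has one because $k\ge2$.) If $h\succ g(s_x)$, then $x\in B_{i_h}$, that is, $f(h)>s_x$. This shows $G\le G_Z$, so $G_Z$ is won.

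*Case 2: $t(\pi)=\infty$.* Take a lost conflict $H$ whose barriers all have at least $k$ members, and name its opponents $1,\dots,a$. Let $j$ be given by Lemma 12. Take a won conflict $G$ whose teams all have more than $j$ members, and let $c$ be its number of proponents. Take the blocks from the lemma, and put in $D$
$$r_x:\ x\Rightarrow q\quad(x\in U),\qquad s_i:\ \Rightarrow\neg q\quad(1\le i\le n),\qquad r_x>s_i\ \text{ iff }\ x\notin B_i .$$
Let $G_S$ be the conflict between the $r_x$ with $x\in S$ and all the $s_i$. Then $D+S\vdash+dq$ iff $G_S$ is won.

Let $S$ be scattered, and let $f$ be a bijection from the proponents of $G$ to those of $G_S$. For each $i$, at most $j$ proponents $r$ of $G$ have $f(r)\not>s_i$. Let $g(s_i)$ be an opponent of $G$ beaten by none of them. This shows $G\le G_S$, so $G_S$ is won.

Let $Z$ be the consensus set of $i_1,\dots,i_a$, and put $g(h)=s_{i_h}$. For $x\in Z$, the set $\{h:r_x>g(h)\}$ has fewer than $k$ members. So some proponent $f(r_x)$ of $H$ beats them all. This shows $G_Z\le H$, so $G_Z$ is lost.

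In each case a fixed conclusion about $q$ is derived for all scattered sets and for no consensus set. By Lemmas 8 and 12, a simulating theory $D'$ has $|D'|\log|D'|=\Omega(n^{k-\varepsilon})$. Since $n\le|D|=O(n^{1+\varepsilon})$, the theorem follows. ∎

The proof of the lemma follows the approximation method of Razborov (1985) and Alon and Boppana (1987). A *sunflower* is a family of sets in which any two members have the same intersection, called the *core*. The members with the core removed are the *petals*. We use two standard facts.

- Any family of more than $i!\,p^i$ sets of size $i$ contains a sunflower with $p+1$ members (Erdős and Rado 1960).
- A sum of independent $0/1$ variables with mean at least $\mu$ is below $\mu/2$ with probability at most $\exp(-\mu/8)$ (Chernoff's bound).

*Proof of Lemma 12.* Define the constants
$$\ell=\lceil (k+1)/\varepsilon\rceil,\qquad \gamma=\frac{\varepsilon}{3(a+2)\ell},\qquad j=\lceil 2\ell/\gamma\rceil,$$
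and let
$$\lambda=n^\gamma,\qquad K=\lceil\lambda^2\rceil,\qquad p=\lceil(2\lambda)^aK\rceil,\qquad M=\ell!\,p^\ell .$$
Call a subset of $U$ *small* if it has fewer than $\ell$ elements. There are at most $n^\ell$ small sets.

*Choosing the blocks.* Put each element into each block independently with probability $\rho=\lambda^{-1/\ell}$. A given small set lies in a given block with probability at least $1/\lambda$. For a family $\mathcal P$ of sets, call an index $i$ *poor* if $B_i$ contains fewer than $|\mathcal P|/(2\lambda)$ members of $\mathcal P$. We claim that the following hold with probability tending to 1.

- **(a)** At least half of the $c$-element subsets of $U$ are scattered.
- **(b)** Every small set lies in $B_i$ for at least $n/(2\lambda)$ indices $i$.
- **(c)** Every family of at least $K$ pairwise disjoint nonempty small sets has fewer than $K$ poor indices.

A given $c$-element set fails to be scattered with probability at most $n2^c\rho^j\le2^c/n$, so (a) follows from Markov's inequality. Property (b) fails with probability at most $n^\ell\exp(-n/(8\lambda))$.

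For (c), note that disjoint sets lie in a block independently. So the probability that some family with $m\ge K$ members has $K$ poor indices is at most
$$n^{\ell m}\,n^K\exp\!\big(-Km/(8\lambda)\big)\le\big(n^{\ell+1}\exp(-\lambda/8)\big)^m .$$
The sum over $m$ tends to $0$. Fix blocks that satisfy (a), (b) and (c).

*A random consensus set.* Choose $i_1,\dots,i_a$ independently and uniformly, and let $Z$ be their consensus set. By (b), for every small set $E$,
$$\Pr[E\subseteq Z]\ge(2\lambda)^{-a}.\tag{1}$$
We also claim that, for any $p$ pairwise disjoint nonempty small sets,
$$\Pr[Z\text{ contains none of them}]\le2^a(K/n)^k.\tag{2}$$

To see this, reveal the indices in order, maintaining a family that initially consists of the $p$ sets. If $i_h$ is poor for the current family, leave the family unchanged. Otherwise keep only the members contained in $B_{i_h}$. The family always has at least $p/(2\lambda)^a\ge K$ members. By (c), each index is poor with conditional probability at most $K/n$. So $k$ or more are poor with probability at most $\binom ak(K/n)^k$. If fewer than $k$ are poor, every surviving member is contained in $Z$. This proves (2).

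*Approximating the system.* Let a positive system with $N$ nodes accept all scattered sets and reject all consensus sets. For each node $v$ we build a list $L_v$ of small sets, initially empty. A set is *covered* at $v$ if it contains a member of $L_v$. A small set $E$ is *eligible* at $v$ if it is not covered at $v$ and one of the following holds:

- $v$ is the constant true, or $v$ is an input $x\in E$;
- $v=v_1\vee v_2$, and $E$ is covered at $v_1$ or at $v_2$;
- $v=v_1\wedge v_2$, and $E$ is covered at both $v_1$ and $v_2$;
- $E$ is the core of a sunflower formed by $p$ members of $L_v$ of equal size.

While some node has an eligible set, add to its list a smallest set eligible there. No set is added to a list twice, so the process ends.

No list contains a sunflower of $p+1$ sets of equal size. Otherwise, consider the moment when the last of them, $E$, was added. The core was not covered, since $E$ was not. So the core was eligible, and it is smaller than $E$, which is a contradiction. Hence, in spite of any cycles in the system,
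$$|L_v|\le\sum_{i<\ell}i!\,p^i\le M .$$

*Suppose the output list is empty.* Let $S$ be scattered. On input $S$ the output is true, but $S$ is not covered there. Among the true nodes at which $S$ is not covered, let $v$ be one that becomes true earliest.

Since no eligible set remains, $v$ is not a constant, an input or an $\vee$ gate. So $v=v_1\wedge v_2$, and $S$ contains some $E_1\in L_{v_1}$ and $E_2\in L_{v_2}$. The set $E_1\cup E_2$ is not small, for otherwise it would be eligible at $v$.

Thus every scattered set contains one of at most $NM^2$ fixed sets of size at least $\ell$. A uniformly random $c$-element set contains a given one of these with probability at most $(c/|U|)^\ell\le c^\ell n^{-k-1}$. By (a),
$$N\ge\frac{n^{k+1}}{2c^\ell M^2}.\tag{3}$$

*Suppose the output list contains a set $E_0$.* Record one sunflower for each addition made by the last clause. There are at most $NM$ of them, and the petals of each are nonempty, small and pairwise disjoint.

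Assume that $Z$ contains a petal of each recorded sunflower. Then, whenever $E\in L_v$ and $E\subseteq Z$, the node $v$ is true on input $Z$. This follows by induction on the order of additions. The first three clauses are immediate. For the last, $Z$ contains the core and a petal, and hence an earlier member of $L_v$.

Since $Z$ is rejected, $E_0\subseteq Z$ can hold only if the assumption fails. By (1) and (2), $(2\lambda)^{-a}\le NM2^a(K/n)^k$, that is,
$$N\ge\frac{n^k}{(4\lambda)^aK^kM}.\tag{4}$$

Finally, $M=O(\lambda^{(a+2)\ell})=O(n^{\varepsilon/3})$. Also $(4\lambda)^aK^k=O(\lambda^{3a})=O(n^{\varepsilon/3})$, since $k\le a$ and $\ell\ge3$. So both (3) and (4) give $N=\Omega(n^{k-2\varepsilon/3})$, which exceeds $n^{k-\varepsilon}$ for large $n$. ∎

Combining Theorem 11 with Lemma 5 and Corollary 10 gives the following.

**Corollary 13.** *Consider simulations of $\mathbf{DL}(d,\pi)$ in any standard logic, with respect to addition of facts.*

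1. *Size $O(n^{2-\varepsilon})$ is achievable for some $\varepsilon>0$ if and only if $\pi$ is individual or team defeat.*
2. *For $\pi=\mathrm{team}_k$ with $k\ge2$ fixed, size $O(n^k)$ is achievable, and size $O(n^{k-\varepsilon})$ is not achievable for any $\varepsilon>0$.*
3. *If $\pi$ has infinite rank, polynomial size is not achievable.*

## 6 Quotas

One might suspect that a policy can be hard to simulate only if it is hard to evaluate. The quota policies show otherwise.

**Theorem 14.** *Let $\theta$ be rational with $0<\theta<1$, and let $d\in\{\partial,\delta\}$. The conclusions of a theory in $\mathbf{DL}(d,\mathrm{quota}_\theta)$ can be computed in polynomial time. However, there are arbitrarily large theories $D$ whose simulations in the standard logics, with respect to addition of facts, all have size at least $2^{|D|^{1/10}}$.*

We use Theorem 1 of Cavalar et al. (2025): an acyclic monotone circuit that decides whether a bipartite graph with $m$ vertices on each side has a perfect matching has size at least $2^{m^{1/3-o(1)}}$.

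*Proof.* Deciding a conflict is a linear programming feasibility problem, and the equations reach their solution in linearly many stages. This proves the first claim.

For the second, choose $m$ such that $h=\theta m$ is an integer. In $\mathbb Z_m$, let
$$I=\{0,\dots,h-1\},\qquad J=(I\setminus\{h-1\})\cup\{h\}.$$
For $y,z\in\mathbb Z_m$, the theory $D$ contains $x_{yz}\to x_{yz}$ and $r_{yz}:x_{yz}\Rightarrow q$. For each translate $V$ of $I$ or $J$ it contains two rules $\Rightarrow\neg q$. The first is inferior to the $r_{yz}$ with $y\in V$, and the second to those with $z\in V$. Thus $|D|=O(m^3)$.

Regard a set $S$ of atoms $x_{yz}$ as a bipartite graph. Then $D+S\vdash+dq$ iff there is a distribution on the edges of $S$ whose two marginals give every translate of $I$ and $J$ weight at least $\theta$.

Under any marginal $\nu$, the $m$ translates of $I$ have average weight $\theta$, and so do those of $J$. So all these weights must equal $\theta$. Comparing $I+i$ with $J+i$ gives $\nu(i+h-1)=\nu(i+h)$ for every $i$. The condition therefore says that both marginals are uniform. By Hall's theorem, such a distribution exists iff $S$ has a perfect matching.

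Lemma 8 turns a simulating theory $D'$ into a positive system for perfect matching with $N=O(|D'|\log|D'|)$ nodes. Unrolling $N$ stages of its evaluation gives an acyclic monotone circuit of size $O(N^2)$. Hence $|D'|\ge2^{m^{1/3-o(1)}}$, which exceeds $2^{|D|^{1/10}}$ for large $m$. ∎

By Corollary 10, these logics polynomially simulate the standard logics. They are therefore strictly more expressive.

## 7 Addition of Rules

Strict cycles cannot be avoided in Theorem 14. If the strict rules of $D$ are acyclic, all values $\Delta q$ are Boolean. For a polynomial-time policy there are then Boolean circuits $P_q$ and $N_q$ of polynomial size, with negation, that decide from these values whether $W_q=1$ and whether $W_q=0$. A node $v=v\wedge v$ has value $u$, so $P_q\vee((\mathrm{not}\ N_q)\wedge v)$ has value $W_q$. Applying the construction of Section 4 to this network gives a polynomial simulation.

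When rules may be added, however, ambiguity can take the place of the loops. As in (Maher 2012), added rules have fresh labels and take part in no priorities.

**Theorem 15.** *Consider simulation with respect to addition of rules, with $d=\delta$, and with $\mathbf{DL}(\delta)$ or $\mathbf{DL}(\delta^*)$ as the simulating logic. The lower bounds of Theorems 11 and 14 hold even if correctness is required only for additions $A$ such that $D+A$ has no facts, no strict rules and no cyclic dependencies.*

*Proof.* Delete the rules $x\to x$ from $D$, and let $D'$ be a simulating theory. It suffices to replace Lemma 8.

Double the network as in that lemma. The equations for $\delta$ use $\delta$ positively and $\sigma$ negatively, and those for $\sigma$ do the reverse. So, apart from the nodes for $\Delta$, there are two independent halves. One derives the conclusions $+\delta$ and $-\sigma$, and the other derives $-\delta$ and $+\sigma$.

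In Case 1 of Theorem 11, encode $S$ by adding $\leadsto\neg x$ for all $x\in U$ and $\Rightarrow x$ for $x\in S$. In the source theory $\sigma x=[x\in S]$, so again $-\delta q$ is derived iff $G_S$ is lost. Take the network of $D'$ together with the added defeaters. These force $W_x=0$. The only further effects of the rules $\Rightarrow x$ are to add the disjunct $[x\in S]$ to $\sigma x$ and the conjunct $[x\notin S]$ to $W_{\neg x}$. Both changes are positive in $S$ in the half that derives $-\delta$ and $+\sigma$.

In Case 2, and in Theorem 14, encode $S$ by adding $\Rightarrow x$ for all $x\in U$ and $\leadsto\neg x$ for $x\notin S$. In the source theory $\delta x=[x\in S]$, so $+\delta q$ is derived for the same sets $S$ as before. Take the network of $D'$ together with the rules $\Rightarrow x$. The only effect of the defeaters is to add the conjunct $[x\in S]$ to $W_x$. This is positive in $S$ in the half that derives $+\delta$ and $-\sigma$.

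In each case we obtain the required positive system with $O(m\log m)$ nodes, where $m=|D'|+|U|$. The term $|U|$ is negligible in both lower bounds. ∎

## 8 Discussion

Table 1 summarizes the results for addition of facts.

| Policy | Lower bound | Upper bound |
|---|---|---|
| individual or team defeat | | $O(n\log n)$ |
| any other policy | $n^{2-\varepsilon}$ | $2^{O(n)}$ |
| $\mathrm{team}_k$, fixed $k\ge2$ | $n^{k-\varepsilon}$ | $O(n^k)$ |
| $\mathrm{quota}_\theta$, rational $0<\theta<1$ | $2^{n^{1/10}}$ | $2^{O(n)}$ |

*Table 1. Worst-case size of a simulation in a standard logic.*

The picture for inference strength is very different. Suppose $\pi'$ wins every conflict that $\pi$ wins. An induction on the two halves described in Section 7 shows that $\mathbf{DL}(\delta,\pi')$ draws every $+\delta$ conclusion of $\mathbf{DL}(\delta,\pi)$, and no additional $-\delta$ conclusion. So every $\mathbf{DL}(\delta,\pi)$ lies between $\mathbf{DL}(\delta^*)$ and $\mathbf{DL}(\delta)$ in inference strength. The two ends of this interval are equally expressive, but its interior contains tractable logics strictly more expressive than both. This sharpens the observation in (Maher 2012) that the two orderings diverge.

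The indifference to duplicated rules in (P2) cannot simply be dropped. Suppose a conflict is won if it has a one-member team, or if it has a team and $|X|\ge|Y|$. A sorting network gives conflict circuits of size $O(n\log^2n)$. Theorem 9 still applies, since it uses only (P1) and monotonicity in the rules present.

The closest earlier results are the simulations of (Maher 2012; 2013). Theorem 9 extends their equivalences for addition of facts to simulations of arbitrary policies, and our lower bounds show that the extension cannot remain polynomial. The separations in (Maher 2012), and those for the logic $\mathbf{DL}(\partial_{||})$ in (Maher et al. 2020), show that no simulation exists. Here simulations with respect to facts always exist, and the obstruction is their size. We know of no published superlinear lower bound of this kind for defeasible logics.

Several of our tools come from elsewhere. The three-valued reading of defeasible logic goes back to Maher and Governatori (1999). The order on conflicts is the finite case of the generalized Galois–Tukey connections of Vojtáš (1993). Matt and Toni (2008) used mixed strategies to measure the strength of arguments, in a different setting from our quotas. Afrati et al. (1995) applied monotone circuit bounds to the expressiveness of Datalog. The idea behind Lemma 8, that correct treatment of an undefined value forces a monotone computation, appears in the work of Ikenmeyer et al. (2019) on hazard-free circuits. Theorem 14 exploits the power of linear programs over monotone circuits, which was studied by Oliveira and Pudlák (2019).

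Approximation arguments are known to extend to cyclic circuits (Nakayama and Maruoka 1995; Cavalar and Oliveira 2025). The nearest result to Lemma 12 that we know is the monotone lower bound $n^{k(1-\varepsilon)}$ of Choudhury et al. (2026) for the $k$-orthogonal vectors problem. That bound concerns an exact problem whose input is the set system. In Lemma 12 the set system is fixed, as a superiority relation must be, and the exponent is unchanged however large the gap between $j$ and $c$. The second feature is what allows us to treat all policies at once.

## 9 Conclusion

Among the policies of Definition 1, individual and team defeat are the only ones that the standard logics simulate with an exponent below 2. Every integer exponent $k\ge2$ is optimal for some intermediate policy, and some tractable intermediate policies have no polynomial simulation. Thus expressiveness with respect to addition of facts, which does not distinguish the four standard logics, does separate them from logics that differ only in how a team is judged.

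Finite rank is necessary for a simulation of polynomial size. We have not determined whether it is sufficient.

## References

Afrati, F., Cosmadakis, S. S., and Yannakakis, M. 1995. On Datalog vs. polynomial time. *Journal of Computer and System Sciences* 51, 2, 177–196.

Alon, N. and Boppana, R. B. 1987. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1, 1–22.

Antoniou, G., Billington, D., Governatori, G., and Maher, M. J. 2000. A flexible framework for defeasible logics. In *Proc. AAAI 2000*. arXiv:cs/0003013.

Billington, D., Antoniou, G., Governatori, G., and Maher, M. J. 2010. An inclusion theorem for defeasible logics. *ACM Transactions on Computational Logic* 12, 1, article 6.

Cavalar, B., Göös, M., Riazanov, A., Sofronova, A., and Sokolov, D. 2025. Monotone circuit complexity of matching. arXiv:2507.16105.

Cavalar, B. P. and Oliveira, I. C. 2025. Boolean circuit complexity and two-dimensional cover problems. arXiv:2503.14117.

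Choudhury, T., Limaye, N., Sreenivasaiah, K., and Srinivasan, S. 2026. New and improved concrete lower bounds for orthogonal vectors. arXiv:2607.23799.

Erdős, P. and Rado, R. 1960. Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35, 85–90.

Ikenmeyer, C., Komarath, B., Lenzen, C., Lysikov, V., Mokhov, A., and Sreenivasaiah, K. 2019. On the complexity of hazard-free circuits. *Journal of the ACM* 66, 4.

Maher, M. J. 2012. Relative expressiveness of defeasible logics. *Theory and Practice of Logic Programming* 12, 4–5, 793–810. arXiv:1210.1785.

Maher, M. J. 2013. Relative expressiveness of defeasible logics II. *Theory and Practice of Logic Programming* 13, 4–5, 579–592.

Maher, M. J. and Governatori, G. 1999. A semantic decomposition of defeasible logics. In *Proc. AAAI 1999*.

Maher, M. J., Tachmazidis, I., Antoniou, G., Wade, S., and Cheng, L. 2020. Rethinking defeasible reasoning: A scalable approach. arXiv:2001.00406.

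Matt, P.-A. and Toni, F. 2008. A game-theoretic measure of argument strength for abstract argumentation. In *Proc. JELIA 2008*.

Nakayama, K. and Maruoka, A. 1995. Loop circuits and their relation to Razborov's approximation model. *Information and Computation* 119, 2, 154–159.

Oliveira, M. de Oliveira and Pudlák, P. 2019. Representations of monotone Boolean functions by linear programs. *ACM Transactions on Computation Theory* 11, 4.

Razborov, A. A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* 281, 4, 798–801.

Vojtáš, P. 1993. Generalized Galois–Tukey-connections between explicit relations on classical objects of real analysis. In *Set Theory of the Reals*, Israel Mathematical Conference Proceedings 6, 619–643.
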